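# On Sharp Adaptive Sup-Norm Estimation of an Analytic Mean Response and its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on $[-1,1]$ with an analytic mean response, independent errors of bounded variance, and a design with a continuous positive limiting density. We construct one infinitely differentiable estimator whose $j^{th}$ derivative attains the minimax sup-norm rate $n^{-1/2}(\log n)^{j+1/2}(\log\log n)^{1/2}$, for every fixed $j$ and on every compact subinterval of $(-1,1)$. If the squared errors are uniformly integrable, it also attains the exact minimax constant of the Gaussian problem in which the domain of analyticity is known. This holds for the bounded analytic functions on every simply connected domain, other than the plane, that contains $[-1,1]$ and is symmetric about the real axis. The estimator uses no knowledge of the domain, the design density, or the error distributions. For such designs, this settles a question of Charnigo and Srinivasan, whose estimator had a guaranteed rate slower than every power of $n$.

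Key words: Adaptive estimation, conformal mapping, exact minimax constant, invariance, nonparametric regression, self-consistency.

## 1 Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\epsilon_i\quad\text{for } i\in\{1,\dots,n\} \tag{1}$$

at design points $x_i\in[-1,1]$. The errors are independent, with mean zero and variance at most $M$, and $\mu$ is analytic. We write $\|f\|_I:=\sup_{x\in I}|f(x)|$.

Charnigo and Srinivasan (n.d.) sought estimators of $\mu$ and of all its derivatives with the following two properties.

**Property P1: Self-Consistency.** For every $j$, the estimator of $\mu^{(j)}$ is the $j^{th}$ derivative of the estimator of $\mu$.

**Property P2: Invariance.** The estimator of $\mu^{(j)}$ is the same no matter which higher derivatives are also wanted.

Their main result, Theorem 4.1 of that paper, concerns an interior interval $I$ and a mean response with

$$\|\mu^{(j)}\|_I\le B\,j!\,2^{-j}\quad\text{for all } j\ge0. \tag{2}$$

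From suitable local estimators of the Taylor coefficients, it builds an "extended compound estimator" with both properties. The $j^{th}$ derivative of this estimator has sup-norm error $O_p(\exp\{-(2j+1)(\log n)^\xi\})$, where $\xi\in(0,1)$ is fixed. They asked whether faster convergence is possible.

This paper finds the best rate and the best constant. Put

$$L:=\tfrac12\log n,\qquad \lambda:=(2\log L)^{1/2},\qquad r_j:=\lambda L^{j+1/2}n^{-1/2}. \tag{3}$$

Let the design have a continuous positive limiting density $p$. Let $\mu$ be bounded and holomorphic on a symmetric, simply connected domain $G\ne\mathbb C$ containing $[-1,1]$. We give one estimator, with Properties P1 and P2, whose $j^{th}$ derivative has error $O(r_j)$ for each fixed $j$ and on each compact interval $I\subset(-1,1)$. If the squared errors are uniformly integrable, the risk is at most $\{1+o(1)\}\,c_j(G,I)\,r_j$, where

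$$c_j(G,I):=\max_{x\in I}\left\{\frac{M\,\omega_G(x)^{2j+1}}{\pi(2j+1)\,p(x)}\right\}^{1/2} \tag{4}$$

and $\omega_G$ is defined by a conformal map in Section 2. Under Gaussian errors of variance $M$, no estimator has asymptotically smaller maximum risk, even if it knows $G$, $p$, $M$, and $I$ and is tailored to a single $j$. Ours is given none of these.

Nearly parametric rates for analytic functions are well known. Fabian (1988) studied polynomial estimators in the sup norm, and Ibragimov (1998) found minimax rates for a signal observed on a bounded interval. The closest earlier result is that of Golubev, Levit, and Tsybakov (1996). They obtained exact pointwise and sup-norm constants for functions analytic in a known strip, observed at equidistant points with Gaussian errors; see also Guerre and Tsybakov (1998). Formula (4) is the analogue of their constant, with $\omega_G(x)$ replacing the reciprocal of the half-width of the strip. Liu and Li (2022) showed that derivatives of a single Gaussian process posterior contract adaptively at the $L_2$ rate $(\log n)^{j+1}/\sqrt n$, for periodic analytic functions and Gaussian errors.

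Pointwise adaptation to analytic classes has been studied for families indexed by a few real parameters (Efromovich, 1998; Lepski and Levit, 1998; Artiles and Levit, 2003). Efromovich showed that ignorance of the domain then costs the sharp constant. Sharp sup-norm adaptation is known for scales of finite smoothness (for example, Tsybakov, 1998). To our knowledge, it has not been shown that sup-norm adaptation to a domain of unknown shape is free, even for $j=0$ and Gaussian errors. The main obstacle is that the domains are not nested.

Section 2 constructs candidate estimators and a local rule for choosing among them. Section 3 joins the local choices into one estimator and states the upper and lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Adaptive Local Estimation

Divide $[-1,1]$ into $\lceil n^{2/3}\rceil$ bins of common length $h$. Let $p_n(t)$ be the number of design points in the bin containing $t$, divided by $nh$.

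**Property P3: Regular Design.** The functions $p_n$ converge uniformly on $[-1,1]$ to a continuous positive function $p$.

Equispaced designs have this property with $p=1/2$. By Bernstein's inequality and the Borel–Cantelli lemma, so does almost every random sample from a continuous positive density. In that case we condition on the design.

Let $\mathcal G$ be the collection of simply connected domains $G\neq\mathbb C$ that contain $[-1,1]$ and are symmetric about the real axis. It includes the ellipses $E_\rho:=\{\cos u:|\operatorname{Im}u|<\rho\}$. Each $G\in\mathcal G$ has a unique conformal map $\psi_G$ onto an ellipse $E_{\rho_G}$ that carries $[-1,1]$ increasingly onto itself. Indeed, a symmetric Riemann map takes $G$ to the unit disk and $[-1,1]$ to a segment $[-s,s]$. Schwarz's formula for the map of an ellipse shows that each $s\in(0,1)$ arises in this way from exactly one $E_\rho$ (Nehari, 1952, Chapter VI). Define

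$$\omega_G(x):=\frac{\psi_G'(x)}{\rho_G\sqrt{1-\psi_G(x)^2}}\quad\text{for } x\in(-1,1).$$

A "$G$-class" is a family of functions that are holomorphic on $G$, real on $[-1,1]$, and uniformly bounded on each compact subset of $G$. The basic example is $\mathcal A(G,B)$, which consists of all such functions bounded by $B$ throughout $G$.

### 2.1 Constructing candidates by a change of variable

A "candidate" is a pair $m=(\psi,A)$. Here $A>0$ is rational, and $\psi$ is a polynomial with rational coefficients such that $\psi(\pm1)=\pm1$ and $\psi'>0$ on $[-1,1]$. With $\vartheta:=\arccos\psi$ and $N:=\lceil AL\rceil$, put

$$K_m(x,t):=\frac2\pi\,\psi'(t)\sum_{\nu=1}^NU_{\nu-1}(\psi(x))\sin\{\nu\vartheta(t)\}\qquad\text{and}\qquad\omega_m(x):=A|\vartheta'(x)|,$$

where $U_\nu$ is the Chebyshev polynomial of the second kind. Then $K_mf(x):=\int_{-1}^1K_m(x,t)f(t)\,dt$ is a truncated Chebyshev expansion of $f$ in the variable $\psi(x)$. Hale and Trefethen (2008) used such changes of variable in quadrature. We write $K_{m,j,x}(t):=\partial_x^jK_m(x,t)$.

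Enumerate the candidates once and for all as $m_1,m_2,\dots$. Our construction depends on an integer "stage" $k\ge3$, which will eventually grow with $n$. At stage $k$, let

$$I_k:=[-1+1/k,\,1-1/k],\qquad m_0:=(\mathrm{identity},k),\qquad\mathcal M_k:=\{m_0,m_1,\dots,m_k\}.$$

We call $m$ "adequate" for $\mu$ if $\|(K_m\mu-\mu)^{(j)}\|_{[-1,1]}\le n^{-1/2}$ for all $j\le k+1$.

The first lemma says that, near a given point, the kernels behave like nested projections. The second says that the candidates approximate every domain.

**Lemma 2.1** *Fix $k$. Uniformly over $m,m'\in\mathcal M_k$, $j\le k$, $x\in I_k$, and $t\in[-1,1]$,*

$$|K_{m,j,x}(t)|=O\left(\frac{L^{j+1}}{1+L|t-x|}\right)\quad\text{and}\quad \frac1{L^{2j+1}}\int_{-1}^1K_{m,j,x}K_{m',j,x}\to\frac{\min\{\omega_m(x),\omega_{m'}(x)\}^{2j+1}}{\pi(2j+1)}. \tag{5}$$

**Lemma 2.2** *Let $\mathcal F$ be a $G$-class with $G\in\mathcal G$, let $I\subset(-1,1)$ be compact, and let $\alpha>0$. Suppose that $k=k_n\to\infty$ with $k_n\le\log\log n$. There is a fixed candidate $m^*$ with $\omega_{m^*}\le(1+\alpha)\omega_G$ on $I$ such that, for large $n$, both $m^*$ and $m_0$ are adequate for every $\mu\in\mathcal F$.*

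### 2.2 Protecting the candidates against heavy tails

Put $H:=\lceil\log\lambda\rceil$ and $\delta:=1/H$. In a bin with $n_b$ design points, reserve $\lceil\delta n_b\rceil$ points for validation, without looking at the responses. The remaining points are for training.

For a bounded function $\kappa$, define $w(\kappa)\in\mathbb R^n$ as follows. At a training index $i$, let $w_i(\kappa)$ be the integral of $\kappa$ over the bin of $x_i$, divided by the number of training points in that bin. At a validation index, let $w_i(\kappa):=0$. Define $w^V(\kappa)$ in the same way with the two samples interchanged. Inner products and norms of vectors are Euclidean.

Let $\mathcal X:=I_k\cap(L\lambda)^{-1}\mathbb Z$. Let $\mathcal W$ consist of the nonzero vectors $w(K_{m,j,x})$, $m\in\mathcal M_k$, for which either

- $j\le k$ and $x\in\mathcal X$; or
- $j=0$, $x\in(-1,1)$, and $N\vartheta(x)$ is an integer.

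Write $[y]_c:=\max\{-c,\min(y,c)\}$, and put

$$R_i:=Y_i-[Y_i]_L,\qquad\Psi(w):=\sum_i[w_iR_i]_{\|w\|/\lambda}.$$

Let $\widehat R$ be the shortest vector $y$ that minimizes $\max_{w\in\mathcal W}|\langle w,y\rangle-\Psi(w)|/\|w\|$. Put $\widetilde Y_i:=[Y_i]_L+\widehat R_i$. The estimator attached to candidate $m$ is

$$\widehat\mu_m(x):=\langle w(K_{m,0,x}),\widetilde Y\rangle .$$

It is a polynomial in $x$ and depends only on the training responses. Damping the summands of a linear statistic is a standard robust device (see Catoni, 2012). Fitting one vector to finitely many estimated functionals is the idea of the polyhedral estimate (Juditsky and Nemirovski, 2020).

We call the model "$k$-regular" if $1/k\le M\le k$, $p_n\ge1/k$, $|\mu|\le k$ and $|\mu'|\le k$ on $[-1,1]$, and $m_0$ is adequate. *In statements about $k$-regular models, all constants, all $o(1)$ terms, and the meaning of "large $n$" depend only on $k$ and on any stated exponent $q$.*

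Put $\boldsymbol\mu:=(\mu(x_i))_{i=1}^n$, $\bar\epsilon_i:=[Y_i]_L-\mathbb E[Y_i]_L$, and

$$\eta:=\max_i\mathbb E\,\epsilon_i^21\{|\epsilon_i|>L/2\},\qquad\Gamma(\eta):=2\inf_{s>0}\{2/s+\eta(1+se^s)\}.$$

The function $\Gamma$ is finite and nondecreasing, and $\Gamma(\eta)\to0$ as $\eta\to0$.

**Lemma 2.3** *Fix $k$. In a $k$-regular model, the following hold for large $n$.*

*(a) With probability at least $1-2L^{-2}$, we have $|\langle w,\widetilde Y-\boldsymbol\mu-\bar\epsilon\rangle|\le\Gamma(\eta)\lambda\|w\|$ for all $w\in\mathcal W$.*

*(b) If $w=w(\kappa)$, $\sigma>0$, $\sigma^2\ge(1+\delta)M\|w\|^2$, and $0\le v\le3$, then $\mathbb P(|\langle w,\bar\epsilon\rangle|\ge v\lambda\sigma)\le2e^{-v^2\lambda^2/2}$.*

*(c) The variable $\Xi:=\max_{m\in\mathcal M_k}\max_{j\le k+1}\|(\widehat\mu_m-K_m\mu)^{(j)}\|_{I_k}/r_j$ satisfies $\mathbb E\,\Xi^q=O(1)$ for each $q\ge1$.*

### 2.3 Selecting a candidate without losing the constant

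For $a\in[-1,1]\cap\delta\mathbb Z$, let $J_a:=[a-\delta,a+\delta]$ and $\mathcal X_a:=\mathcal X\cap J_a$. Put

$$\Delta_{m,m',j}(x):=\frac{\widehat\mu_m^{(j)}(x)-\widehat\mu_{m'}^{(j)}(x)}{r_j},\qquad\widehat b_{m,j}(x):=\frac{\langle w^V(K_{m,j,x}-K_{m_0,j,x}),Y\rangle}{r_j}.$$

The second quantity estimates the normalized bias $b_{m,j}:=(K_m\mu-\mu)^{(j)}/r_j$ from the validation sample. We reject $m\in\mathcal M_k$ at $a$ if either of the following occurs.

**(R1)** $\|\Delta_{m,m_0,j}\|_{I_k}>H$ for some $j\le k+1$.

**(R2)** For some $m'\in\mathcal M_k$, $j\le k$, and $y\in\{0,\delta,2\delta,\dots,H\}$, we have $|\widehat b_{m,j}|>\delta$ at more than half of the points of

$$S:=\{x\in\mathcal X_a:|\Delta_{m,m',j}(x)|\ge y\}.$$

The candidate $m_0$ is never rejected. If $J_a\subset I_k$, let $\widehat m(a)$ be the first unrejected candidate with the smallest value of $\omega_m(a)$. Otherwise let $\widehat m(a):=m_0$.

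**Theorem 2.4** *Fix $k$ and consider a $k$-regular model. Let $m^*\in\mathcal M_k$ be adequate, let $j\le k$, and let $J_a\subset I_k$. Put*

$$\sigma_a^2:=\frac{\omega_{m^*}(a)^{2j+1}}{\pi(2j+1)}\sup_{|t-a|\le1/k}\frac M{p_n(t)}.$$

*Then, for each $q\ge1$, with probability $1-O(H^{-q})$,*

$$\|\widehat\mu_{\widehat m(a)}^{(j)}-\mu^{(j)}\|_{J_a}\le\left[\{1+5\Gamma(\eta)/\sqrt M\}\,\sigma_a+o(1)\right]r_j. \tag{6}$$

**Remark 1.** Choosing the least variable unrejected estimator is the principle of Lepski (1990). His comparisons do not apply directly here, because a candidate that is more variable near $a$ may also be badly biased there. A disagreement between two candidates does not show which is at fault. In (R2), the training sample locates the disagreement and the validation sample assigns the blame. A small validation sample suffices: its noise at one point is of order $\sqrt H/\lambda\to0$ in units of $r_j$.

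**Remark 2.** Testing candidates where they differ most is familiar from Devroye and Lugosi (2001) and Goldenshluger (2009), whose general inequalities lose a constant factor. We avoid that loss by counting exceedances at every level, a device reminiscent of higher criticism (Donoho and Jin, 2004). The counts show that the bias of a surviving candidate is, in effect, no larger in distribution than a Gaussian variable. By Lemma 2.1, the variance of that variable is the amount saved by using this candidate in place of $m^*$.

## 3 Self-Consistent, Invariant, and Minimax Global Estimation

As in the compound estimator, we join local estimators with smooth weights. Fix an infinitely differentiable $\phi\ge0$, supported on $[-1,1]$, with $\sum_{l\in\mathbb Z}\phi(x-l)=1$. Define

$$\widehat\mu(x):=\sum_{a\in[-1,1]\cap\delta\mathbb Z}\phi(H(x-a))\,\widehat\mu_{\widehat m(a)}(x). \tag{7}$$

If $n$ is too small or a bin is too sparse for these definitions, put $\widehat\mu:=0$. We estimate $\mu^{(j)}$ by $\widehat\mu^{(j)}$. Since (7) is infinitely differentiable and depends only on the data and the stage, Properties P1 and P2 hold.

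Let $\mathcal E$ be a collection of distributions with mean zero and variance at most $M$. For an estimator $T$ of $\mu^{(j)}$, define the maximum risk

$$\mathcal R_n(T):=\sup\left(\mathbb E\|T-\mu^{(j)}\|_I^q\right)^{1/q}.$$

The supremum is over $\mu\in\mathcal F$ and over all independent errors with distributions in $\mathcal E$. We call $\mathcal E$ uniformly square integrable if $\sup_{\mathcal E}\mathbb E\,\epsilon^21\{|\epsilon|>c\}\to0$ as $c\to\infty$. Any single distribution with finite variance qualifies.

**Theorem 3.1** *There is a universal sequence $k_n\to\infty$ such that the estimator (7) at stage $k_n$ has the following property. Consider model (1) under Property P3. Let $G\in\mathcal G$, let $\mathcal F$ be a $G$-class, let $I\subset(-1,1)$ be a compact interval, and fix $j\ge0$ and $q\ge1$.*

*(a) For every $\mathcal E$,*

$$\limsup_{n\to\infty}\ \mathcal R_n(\widehat\mu^{(j)})/r_j\le\{1+5\Gamma(M)/\sqrt M\}\,c_j(G,I).$$

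*(b) If $\mathcal E$ is uniformly square integrable, then*

$$\limsup_{n\to\infty}\ \mathcal R_n(\widehat\mu^{(j)})/r_j\le c_j(G,I).$$

The next theorem shows that neither the rate nor the constant can be improved. Its proof uses the sign-recovery approach of Korostelev (1993).

**Theorem 3.2** *Consider model (1) under Property P3, with $N(0,M)$ errors. Let $G\in\mathcal G$, $B>0$, and $j\ge0$, and let $I\subset(-1,1)$ be a compact interval of positive length. For every $c<1$,*

$$\inf_T\ \sup_{\mu\in\mathcal A(G,B)}\mathbb P\left(\|T-\mu^{(j)}\|_I\ge c\,c_j(G,I)\,r_j\right)\to1,$$

*where the infimum is over all estimators of $\mu^{(j)}$.*

We can now answer the question of Charnigo and Srinivasan for the class defined by their bound (2).

**Corollary 3.3** *Let $I=[-(1-\zeta),1-\zeta]$ with $0<\zeta<1$. Let $\mathcal F$ consist of the real-analytic functions on $[-1,1]$ that satisfy (2), and put $G^*:=\{z:\operatorname{dist}(z,I)<2\}$. Under Property P3, $\mathcal R_n(\widehat\mu^{(j)})=O(r_j)$ for each fixed $j$ and $q$. If $\mathcal E$ is uniformly square integrable and contains $N(0,M)$, then both $\mathcal R_n(\widehat\mu^{(j)})$ and $\inf_T\mathcal R_n(T)$ equal $\{1+o(1)\}\,c_j(G^*,I)\,r_j$.*

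**Remark 3.** Part (a) of Theorem 3.1 uses exactly the error assumption of Charnigo and Srinivasan. Their conditions on the local estimators, which implicitly restrict the design, are replaced by Property P3.

**Remark 4.** For a single mean response, we may take $\mathcal F=\{\mu\}$ and minimize the bound over all $G$ on which $\mu$ is holomorphic. The best domain may change with $I$, while the estimator stays the same. For an entire $\mu$ the error is $o_p(r_j)$, since $\omega_{E_\rho}(x)=1/(\rho\sqrt{1-x^2})$ and $\rho$ is arbitrary.

## 4 Discussion

For regular designs and uniformly square integrable errors, the first-order sup-norm risk on interior intervals is unaffected by requiring self-consistency and invariance, or by not knowing the domain of analyticity. The benchmark is the minimax risk over an error class that contains the Gaussian distribution. For a particular non-Gaussian distribution, a smaller constant may be possible.

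The results are asymptotic. The sequence $k_n$ comes from a diagonal argument, and both it and $H$ grow extremely slowly, so we make no claim about performance at practical sample sizes. We have not treated the endpoints $\pm1$ or derivative orders that grow with $n$. We also do not know whether one self-consistent estimator can attain all of the constants (4) when the variances are merely bounded.

## Appendix

We use throughout that $e^{\lambda^2/2}=L$ and that every power of $H$ is $o(\lambda)$.

**Proof of Lemma 2.1.** Let $\Lambda(u):=\sum_{\nu=1}^N\cos\nu u$. Since $U_{\nu-1}(\cos u)=\sin\nu u/\sin u$,

$$K_m(x,t)=\frac{\psi'(t)}{\pi\sin\vartheta(x)}\{\Lambda(\vartheta(x)-\vartheta(t))-\Lambda(\vartheta(x)+\vartheta(t))\}.$$

The trivial bound and summation by parts give

$$|\Lambda^{(l)}(u)|\le\frac{C_lN^{l+1}}{1+N\operatorname{dist}(u,2\pi\mathbb Z)}. \tag{8}$$

For $x\in I_k$, the sum $\vartheta(x)+\vartheta(t)$ is bounded away from $2\pi\mathbb Z$, and $c|x-t|\le|\vartheta(x)-\vartheta(t)|\le\pi$ for some $c>0$. Also, $\vartheta$ and $1/\sin\vartheta$ are smooth on $I_k$. Differentiating $j$ times therefore proves the first part of (5) and shows that

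$$K_{m,j,x}(t)=\frac{\psi'(t)\vartheta'(x)^j}{\pi\sin\vartheta(x)}\Lambda^{(j)}(\vartheta(x)-\vartheta(t))+O(L^j).$$

Now $\vartheta'=-\psi'/\sin\vartheta=-\omega_m/A$. Putting $t=x+v/L$ and recognizing a Riemann sum, we get

$$L^{-j-1}K_{m,j,x}(x+v/L)\to\frac1{2\pi}\int_{-\omega_m(x)}^{\omega_m(x)}(-is)^je^{isv}\,ds,$$

uniformly for $x\in I_k$ and bounded $v$. Extend the left side by zero outside its domain. Both sides are $O(1/(1+|v|))$, so the convergence also holds in $L_2(dv)$, uniformly in $x$. Plancherel's theorem gives the second part of (5). ■

**Proof of Lemma 2.2.** Choose $\rho'<\rho''<\rho_G$ and a rational $A$ with $1/\rho'<A<(1+\alpha)/\rho_G$. By Runge's theorem, $\psi_G$ is a locally uniform limit of polynomials on $G$. After symmetrizing, perturbing the coefficients, and adding small linear terms, we may take these polynomials to have rational coefficients and to fix $\pm1$. Their derivatives also converge locally uniformly. Hence a sufficiently close polynomial $\psi$ gives a candidate $m^*=(\psi,A)$ with $\omega_{m^*}\le(1+\alpha)\omega_G$ on $I$.

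We may also require $\psi\circ\psi_G^{-1}$ to be so close to the identity on $\overline{E_{\rho''}}$ that, by Rouché's theorem, each point of $E_{\rho'}$ has exactly one preimage in $E_{\rho''}$, counted with multiplicity. The inverse of $\psi$ on $[-1,1]$ then extends holomorphically to $E_{\rho'}$, with values in the compact set $\psi_G^{-1}(\overline{E_{\rho''}})$. Thus $g:=\mu\circ\psi^{-1}$ is holomorphic on $E_{\rho'}$ and bounded there uniformly over $\mathcal F$.

The function $g(\cos u)\sin u$ is odd, periodic, and bounded and holomorphic for $|\operatorname{Im}u|<\rho'$. Its sine coefficients therefore satisfy $|g_\nu|\le Ce^{-\nu\rho'}$. Moreover,

$$\mu-K_{m^*}\mu=\sum_{\nu>N}g_\nu\,U_{\nu-1}\circ\psi,\qquad\text{and}\qquad|U_{\nu-1}|\le\nu e^{\nu y}\ \text{ on } E_y.$$

Choose $y>0$ with $A(\rho'-y)>1$. On a fixed complex neighborhood of $[-1,1]$, the sum is then $O(Ne^{-N(\rho'-y)})=O(n^{-1/2-c})$ for some $c>0$. By Cauchy's estimates, its $j^{th}$ derivative on $[-1,1]$ is at most $C^{j+1}j!\,n^{-1/2-c}$. For large $n$, this is at most $n^{-1/2}$ for all $j\le1+\log\log n$.

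For $m_0$, repeat the argument with $\psi$ the identity, any ellipse $E_{\rho'}$ whose closure lies in $G$, and $y=\rho'/2$. The constants do not depend on $A$, and $A=k_n\to\infty$. ■

**Proof of Lemma 2.3.** Every bin contains at least $n^{1/3}/k$ design points, of which a fraction at least $1-2\delta$ are for training. By the Cauchy–Schwarz inequality,

$$\|w(\kappa)\|^2\le\frac1{(1-2\delta)n}\int\frac{\kappa^2}{p_n}\qquad\text{and}\qquad\|w^V(\kappa)\|^2\le\frac Hn\int\frac{\kappa^2}{p_n}. \tag{9}$$

Since $|\mu'|\le k$,

$$\left|\langle w(\kappa),\boldsymbol\mu\rangle-\int\kappa\mu\right|\le2kh\sup|\kappa|, \tag{10}$$

and the same holds for $w^V$. For $\kappa=K_{m,j,x}$ with $x\in I_k$, the right side of (10) is $o(\delta r_j)$. Also, $|\mathcal W|=O(L\lambda)$, so $|\mathcal W|\le L^2$ for large $n$.

*Part (a).* We have $\widetilde Y-\boldsymbol\mu-\bar\epsilon=\widehat R-\mathbb ER$. Put

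$$Q:=\max_{w\in\mathcal W}\frac{|\Psi(w)-\langle w,\mathbb ER\rangle|}{\lambda\|w\|}.$$

Comparing the minimizer $\widehat R$ with $\mathbb ER$ gives $|\langle w,\widehat R-\mathbb ER\rangle|\le2Q\lambda\|w\|$ for all $w\in\mathcal W$.

Since $|\mu|\le L/2$, we have $\mathbb ER_i^2\le\eta$. By homogeneity take $\|w\|=1$, and put $X_i:=w_iR_i$. For $s>0$, the inequalities $|[X]_{1/\lambda}-X|\le\lambda X^2$ and $e^z\le1+z+z^2e^{|z|}$ yield

$$\mathbb E\exp\{\pm s\lambda[X_i]_{1/\lambda}\}\le\exp\{\pm s\lambda\,\mathbb EX_i+s\lambda^2(1+se^s)\,\mathbb EX_i^2\}.$$

Multiplying over $i$ and taking a union bound,

$$\mathbb P(Q>t)\le2L^2\exp[-s\lambda^2\{t-\eta(1+se^s)\}].$$

For $t=2/s+\eta(1+se^s)$, the right side is $2L^{-2}$. Taking the infimum over $s$ proves (a). Taking $s=1$ shows that each moment of $Q$ is $O(1)$.

*Part (b).* The $\bar\epsilon_i$ are independent and centered, with $|\bar\epsilon_i|\le2L$. Their variances are at most $M$, because clipping is 1-Lipschitz. Hence $\mathbb Ee^{\theta\bar\epsilon_i}\le\exp\{\theta^2Me^{2L|\theta|}/2\}$. Since $w$ is constant over the training points of each bin, $\max_i|w_i|=O(n^{-1/6})\|w\|$. For large $n$, it follows that

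$$\mathbb Ee^{\theta\langle w,\bar\epsilon\rangle}\le\exp\{(1+\delta)M\theta^2\|w\|^2/2\}\quad\text{whenever }|\theta|\,\|w\|\le L.$$

Chernoff's bound with $\theta=\pm v\lambda/\sigma$ proves (b). With $\theta=\pm\lambda/\|w\|$, it shows that $Q':=\max_{w\in\mathcal W}|\langle w,\bar\epsilon\rangle|/(\lambda\|w\|)$ satisfies $\mathbb P(Q'>t)\le2\exp\{-\lambda^2(t-1-k)\}$. So each moment of $Q'$ is $O(1)$.

*Part (c).* We can write $(\widehat\mu_m-K_m\mu)(x)=F(\vartheta(x))/\sin\vartheta(x)$, where $F$ is a sine polynomial of degree at most $N$. At $u=\vartheta(x)$,

$$F(u)=\langle w(\kappa),\widetilde Y\rangle-\int\kappa\mu\quad\text{with }\kappa:=K_{m,0,x}\sin u.$$

Here $\sup|\kappa|=O(L)$, and $\int\kappa^2=O(L)$ by orthogonality of the sines. By (9), (10), and the definition of $\mathcal W$, we get $|F(u)|\le C(Q+Q'+1)r_0$ whenever $u\in(0,\pi)$ and $Nu$ is an integer.

Every point of $[0,\pi]$ lies within $1/(2N)$ of such a $u$ or of an endpoint, where $F$ vanishes. Bernstein's inequality $\sup|F'|\le N\sup|F|$ therefore gives $\sup|F|\le2C(Q+Q'+1)r_0$. Applying that inequality repeatedly, and then the chain rule on $I_k$, gives $\Xi=O(Q+Q'+1)$. ■

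**Proof of Theorem 2.4.** Call an event "rare" if its probability is $O(H^{-q})$ for each $q$. Adequacy of $m_0$ and rule (R1) imply that every unrejected $m$ satisfies

$$\|(\widehat\mu_m-\mu)^{(l)}\|_{I_k}\le(H+\Xi+1)\,r_l\quad\text{for } l\le k+1. \tag{11}$$

The proof has four parts.

*Survival of $m^*$.* An adequate candidate has $|b_{m,l}|\le L^{-1/2}=o(\delta)$. For any $m\in\mathcal M_k$, $l\le k$, and $x\in\mathcal X_a$, it follows from (5), (9), and (10) that $\widehat b_{m,l}(x)$ has mean $b_{m,l}(x)+o(\delta)$ and variance $O(H/\lambda^2)$. Call $x$ "misread" for $(m,l)$ if $|\widehat b_{m,l}(x)-b_{m,l}(x)|>\delta/2$. By Chebyshev's inequality, this has probability $O(H^3/\lambda^2)$.

Each set $S$ in (R2) depends only on the training responses. Conditionally on these, Markov's inequality shows that more than a quarter of its points are misread with probability $O(H^3/\lambda^2)$. There are $O(H^2)$ such sets at $a$. Let $\Omega$ be the event on which:

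- at most a quarter of the points of each $S$ are misread;
- the inequality of Lemma 2.3(a) holds; and
- $\Xi\le H/3$.

The complement of $\Omega$ is rare. On $\Omega$, neither (R1) nor (R2) rejects $m^*$, so $\omega_{\widehat m(a)}(a)\le\omega_{m^*}(a)$.

We may therefore fix $m$ with $\omega_m(a)\le\omega_{m^*}(a)$. It suffices to show that, outside a rare event, either $m$ is rejected or $\widehat\mu_m$ obeys (6).

*Decomposition of the variance.* For $x\in\mathcal X_a$, put $w:=w(K_{m,j,x})$ and $w^*:=w(K_{m^*,j,x})$. Let

$$\sigma^2:=\sigma_a^2\{\omega_m(a)/\omega_{m^*}(a)\}^{2j+1}.$$

Apply (9) and Lemma 2.1. The region $|t-a|>1/k$ contributes only $O(L^{2j})$ to the integrals, and $\omega_m$ and $\omega_{m^*}$ vary by $O(\delta)$ on $J_a$. So there is a deterministic $\tau=o(1)$, $\tau>0$, such that

$$\frac{(1+\delta)M\lambda^2}{r_j^2}\times\left(\|w\|^2,\ \|w-w^*\|^2,\ \|w^*\|^2\right)\le\left(s^2,\ d^2,\ \sigma_a^2+\tau\right)$$

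coordinatewise, where $s^2:=\sigma^2+\tau$ and $d^2:=\sigma_a^2-\sigma^2+\tau$. Note that $s^2+d^2=\sigma_a^2+2\tau$.

Put $Z(x):=\langle w,\bar\epsilon\rangle/r_j$ and $D(x):=\langle w-w^*,\bar\epsilon\rangle/r_j$. By Lemma 2.3(b), for $0\le v\le3$,

$$\mathbb P(|Z(x)|\ge sv)\le2e^{-v^2\lambda^2/2}\qquad\text{and}\qquad\mathbb P(|D(x)|\ge dv)\le2e^{-v^2\lambda^2/2}. \tag{12}$$

Abbreviate $b:=b_{m,j}$, $\Delta:=\Delta_{m,m^*,j}$, and $e:=(\widehat\mu_m-\mu)^{(j)}/r_j$. Put

$$\gamma:=\Gamma(\eta)\{(\sigma_a^2+\tau)/M\}^{1/2}+\delta.$$

On $\Omega$, Lemma 2.3(a), (10), and adequacy of $m^*$ give

$$|e-b-Z|\le\gamma\qquad\text{and}\qquad|\Delta-b-D|\le2\gamma\qquad\text{on }\mathcal X_a. \tag{13}$$

The quantities $s$, $d$, and $\gamma$ are deterministic and $O(1)$. For $v\ge0$, define the deterministic set

$$\mathcal B(v):=\{x\in\mathcal X_a:|b(x)|\ge dv+4\gamma+4\delta\}.$$

For large $n$ we have $|\mathcal X_a|\le2L\lambda+1\le\exp\{(1+\delta)\lambda^2/2\}$. We distinguish two cases, according to whether or not

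$$|\mathcal B(v)|\le\exp\{(1+2\delta-v^2)\lambda^2/2\}\quad\text{for all } v\in[0,2]. \tag{14}$$

*Rejection when (14) fails.* Fix a $v$ at which it fails. Let $y$ be a multiple of $\delta$ with

$$dv+2\gamma+2\delta\le y\le dv+2\gamma+3\delta.$$

For large $n$ we have $y\le H$, so $S:=\{x\in\mathcal X_a:|\Delta(x)|\ge y\}$ is one of the sets in (R2).

By Chebyshev's inequality, $\mathbb P(|D(x)|>\delta)=O(H^2/\lambda^2)$. By Markov's inequality, outside a rare event at least half of the points of $\mathcal B(v)$ have $|D|\le\delta$. On $\Omega$ these points belong to $S$, by (13). Thus $|S|\ge|\mathcal B(v)|/2$.

Suppose in addition that $m$ is not rejected. At least half of the points of $S$ then have $|\widehat b_{m,j}|\le\delta$, and at most a quarter are misread. So at least a quarter have $|b|\le3\delta/2$. By (13), these points have $|D|\ge dv$. Consequently,

$$|\{x\in\mathcal X_a:|D(x)|\ge dv\}|\ge|\mathcal B(v)|/8>\tfrac18\exp\{(1+2\delta-v^2)\lambda^2/2\}.$$

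By (12), the left side has expectation at most $2\exp\{(1+\delta-v^2)\lambda^2/2\}$. The displayed event therefore has probability at most $16e^{-\delta\lambda^2/2}$, and is rare.

*Accuracy when (14) holds.* In this case $\mathcal B(2)$ is empty. For $x\in\mathcal X_a$, let $v(x)$ be the largest nonnegative multiple of $\delta$ such that $x\in\mathcal B(v(x))$. Put $v(x):=0$ if there is none. Then

$$|b(x)|\le d\,v(x)+d\delta+4\gamma+4\delta.$$

At most $\exp\{(1+2\delta-v^2)\lambda^2/2\}$ points have $v(x)=v$. In particular, $v(x)^2\le1+2\delta$. By (12) and a union bound over the at most $2H$ values of $v$,

$$|Z(x)|\le s\{1+3\delta-v(x)^2\}^{1/2}\quad\text{for all } x\in\mathcal X_a,$$

except with probability at most $4He^{-\delta\lambda^2/2}$. Outside this rare event and on $\Omega$, (13) and the Cauchy–Schwarz inequality give

$$|e(x)|\le\{(d^2+s^2)(1+3\delta)\}^{1/2}+d\delta+5\gamma+4\delta=\{1+5\Gamma(\eta)/\sqrt M\}\,\sigma_a+o(1)$$

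for all $x\in\mathcal X_a$.

Finally, suppose that $m$ is unrejected and $\Omega$ occurs. Then (11) with $l=j+1$ gives $|e'|\le2HL$ on $J_a$. Every point of $J_a$ lies within $1/(L\lambda)$ of $\mathcal X_a$. Passing from $\mathcal X_a$ to $J_a$ thus adds at most $2H/\lambda=o(1)$, which proves (6). ■

**Proof of Theorem 3.1.** First fix $k$. Consider a $k$-regular model, an adequate $m^*\in\mathcal M_k$, an order $j\le k$, and an interval $I\subset[-1+2/k,1-2/k]$. For large $n$, every $J_a$ that meets $I$ lies in $I_k$. Let $\bar\sigma$ be the largest $\sigma_a$ among these $a$.

The weights in (7) are nonnegative and sum to one. Their $l^{th}$ derivatives are $O(H^l)$, and $r_{j-l}=L^{-l}r_j$. Leibniz's rule and (11) therefore give

$$\|\widehat\mu^{(j)}-\mu^{(j)}\|_I\le\max_{a:\,J_a\cap I\ne\emptyset}\|\widehat\mu_{\widehat m(a)}^{(j)}-\mu^{(j)}\|_{J_a}+O(H/L)(H+\Xi+1)\,r_j.$$

There are $O(H)$ values of $a$. So (6) holds for all of them outside an event of probability $O(H^{-4k})$. On that event the maximum is at most $(H+\Xi+1)r_j$, by (11). By the Cauchy–Schwarz inequality and Lemma 2.3(c), the event contributes $O(H\cdot H^{-2})r_j$ to the $k^{th}$ root of the $k^{th}$ moment. Hence

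$$\left(\mathbb E\|\widehat\mu^{(j)}-\mu^{(j)}\|_I^k\right)^{1/k}\le\left[\{1+5\Gamma(\eta)/\sqrt M\}\,\bar\sigma+1/k\right]r_j \tag{15}$$

for all $n\ge n_k$, where $n_k$ depends only on $k$. Take the $n_k$ to be increasing, with $n_k\ge\exp(e^k)$, and put $k_n:=\max\{k:n_k\le n\}$. Then $k_n\to\infty$ and $k_n\le\log\log n$.

Now let $G$, $\mathcal F$, $I$, $j$, and $q$ be as in the theorem. Given $\alpha>0$, take $m^*$ from Lemma 2.2. For large $n$, we have $m^*\in\mathcal M_{k_n}$, $k_n\ge\max(j,q)$, and $I\subset[-1+2/k_n,1-2/k_n]$. Moreover, for every $\mu\in\mathcal F$ the model is $k_n$-regular and $m^*$ is adequate. So (15) applies.

Property P3 and continuity of $\omega_{m^*}$ give

$$\limsup_{n\to\infty}\bar\sigma\le(1+\alpha)^{j+1/2}c_j(G,I).$$

We always have $\eta\le M$, and in case (b) we have $\eta\to0$ uniformly over $\mathcal E$. Letting $\alpha\to0$ proves both parts. ■

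**Proof of Theorem 3.2.** Fix $\alpha\in(0,1/4)$, and let $x^*$ attain the maximum in (4). In this proof, put

$$\vartheta:=\arccos\psi_G,\qquad N:=\lfloor(1-\alpha)L/\rho_G\rfloor,\qquad\theta:=|\vartheta'(x^*)|,\qquad P:=\frac{N^{2j+1}}{2j+1}.$$

Choose $J:=\lfloor L^{1-2\alpha}\rfloor$ points $z_1,\dots,z_J\in I$ with spacing $L^{\alpha-1}$, all within $L^{-\alpha}$ of $x^*$. With $\Lambda$ as in the proof of Lemma 2.1, define

$$g_l(t):=\Lambda^{(j)}(\vartheta(z_l)-\vartheta(t))+\Lambda^{(j)}(\vartheta(z_l)+\vartheta(t))=2\sum_{\nu=1}^N\nu^j\cos\{\nu\vartheta(z_l)+j\pi/2\}\,T_\nu(\psi_G(t)),$$

where $T_\nu$ is the Chebyshev polynomial of the first kind. Thus $g_l$ is holomorphic on $G$ and bounded there by $2N^{j+1}e^{N\rho_G}$. Also, $|g_l'|=O(L^{j+3})$ on $[-1,1]$. By (8),

$$|g_l(t)|\le\frac{CL^{j+1}}{1+L|t-z_l|}\ \text{ on }[-1,1],\qquad|g_l^{(j)}(t)|\le\frac{CL^{2j+1}}{1+L|t-z_l|}\ \text{ on } I. \tag{16}$$

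Uniformly in $l$, we have

$$(-1)^jg_l^{(j)}(z_l)=\{1+o(1)\}\,\theta^jP\qquad\text{and}\qquad\int g_l^2p_n=\{1+o(1)\}\,\frac{\pi p(x^*)P}{\theta}.$$

The first relation follows from $\Lambda^{(2j)}(0)=(-1)^j\sum_\nu\nu^{2j}$. For the second, discard the region $|t-z_l|>L^{-1/2}$ by (16), substitute $u=\vartheta(z_l)-\vartheta(t)$, and use (8) together with $\int_{-\pi}^\pi(\Lambda^{(j)})^2=\pi\sum_\nu\nu^{2j}$. The bounds (16) and the spacing of the points also give

$$\sum_{l'\ne l}|g_{l'}^{(j)}(z_l)|+\sum_{l'\ne l}\int|g_lg_{l'}|=O(L^{2j+1-\alpha}\log^2L)=o(P).$$

Let $\Sigma$ be the matrix with entries

$$\Sigma_{ll'}:=\frac1M\sum_ig_l(x_i)g_{l'}(x_i)=\frac nM\left\{\int g_lg_{l'}p_n+O(hL^{2j+4})\right\}.$$

By Gershgorin's theorem, all its eigenvalues equal $\{1+o(1)\}\beta^2$, where $\beta^2:=n\pi p(x^*)P/(M\theta)$.

For $s\in\{-1,1\}^J$, put

$$\mu_s:=(1-2\alpha)\frac\lambda\beta\sum_{l=1}^Js_lg_l.$$

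On $G$ we have $|\mu_s|\le n^{-\alpha/2}L^{O(1)}$, so $\mu_s\in\mathcal A(G,B)$ for large $n$. Since $N\theta=\{1+o(1)\}(1-\alpha)L\,\omega_G(x^*)$, the estimates above yield

$$(-1)^js_l\,\mu_s^{(j)}(z_l)\ge\{1-o(1)\}(1-2\alpha)(1-\alpha)^{j+1/2}c_j(G,I)\,r_j$$

for all $s$ and $l$. Given $c<1$, take $\alpha$ so small that the right side exceeds $c\,c_j(G,I)r_j$ for large $n$. Whenever $\|T-\mu_s^{(j)}\|_I<c\,c_j(G,I)r_j$, the signs of the numbers $(-1)^jT(z_l)$ then recover $s$ exactly.

Let $s$ be uniformly distributed. The least squares estimator of $s$ is sufficient. It is Gaussian with mean $s$ and covariance matrix $\beta^2\Sigma^{-1}/\{(1-2\alpha)\lambda\}^2$. For large $n$, this matrix dominates $\{(1-3\alpha)\lambda^2\}^{-1}$ times the identity. The estimator can therefore be simulated by adding noise to independent observations with distributions $N(s_l,\{(1-3\alpha)\lambda^2\}^{-1})$.

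From such observations, the best rule for recovering $s$ takes coordinatewise signs. With $\Phi$ the standard normal distribution function, it succeeds with probability

$$\{1-\Phi(-\lambda\sqrt{1-3\alpha})\}^J\le\exp\{-JL^{-(1-3\alpha)+o(1)}\}=\exp\{-L^{\alpha+o(1)}\}\to0.$$

This bound holds for every $T$, which proves the theorem. ■

**Proof of Corollary 3.3.** By (2), the Taylor series of $\mu$ at each point of $I$ converges in a disk of radius 2. These series agree on overlaps and agree with $\mu$ on $[-1,1]$. They extend $\mu$ to $G^*$, with

$$|\mu(z)|\le\frac B{1-\operatorname{dist}(z,I)/2}.$$

Hence $\mathcal F$ is a $G^*$-class. Conversely, Cauchy's estimates give $\mathcal A(G^*,B)\subset\mathcal F$. The corollary now follows from Theorems 3.1 and 3.2. ■
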